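# PROPRIETY A POSTERIORI FOR HAAR PRIORS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Bounds are given for the number of observations needed to turn Haar measure into a proper posterior in a transformation model. The bounds depend on the group alone. The data need only be dominated by a quasi-invariant measure for the model, and no invariant probability is to be dominated by that measure. For a connected noncompact simple Lie group with finite center, such a bound exists if and only if the group has Kazhdan's property (T). For $SL_d(R)$, $d\ge3$, the best bound is $2d-1$. For ergodic models and $d\ge6$ the best bound is $d+1$, and the multivariate Cauchy family attains it. In that case $d$ observations are enough unless the sample space maps equivariantly to projective space.

**1. Introduction.** Let $G$ be a noncompact, unimodular, locally compact, second countable group acting measurably on a standard Borel space $\mathcal X$. Let $\mu$ be a probability on $\mathcal X$ whose null sets are preserved by $G$. Any density $p(\cdot\mid e)$ with respect to $\mu$ generates a transformation model, in which $p(\cdot\mid g)$ is the density of $g\mathbf X$ when $\mathbf X$ has density $p(\cdot\mid e)$. The prior $P$ is Haar measure, written $dg$. The data $\mathbf X_1,\mathbf X_2,\dots$ are independent with a common distribution $F\ll\mu$, which need not belong to the model. The formal posterior has normalizing constant

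$$\mathbf Z_n=\int_G\prod_{i=1}^n p(\mathbf X_i\mid g)\,dg. \tag{1.1}$$

Following Berk (1970), let $\mathbf S$ be the first $n$ with $\mathbf Z_n<\infty$ and $\sigma$ the last $n$ with $\mathbf Z_n=\infty$, and say that $P$ *becomes proper* if $\mathbf S<\infty$ a.s. This is one of the hypotheses of his consistency theorem. He shows that it forces $\sigma$ to have exponential tails, and he remarks that in a location family one observation will do, whatever the error density.

We ask whether there is a bound on $\mathbf S$ that is also indifferent to the sample space, and so depends on $G$ alone. One exclusion is unavoidable. If $\mu$ is invariant and $p\equiv1$, every $\mathbf Z_n$ is infinite. We therefore consider models with *no invariant part*, meaning that $\mu$ dominates no invariant probability. Nothing else is assumed. In particular $\mathcal X$ may be infinite dimensional and the orbits may be dense, so counting parameters is of no help.

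Here is an informal account of the argument for $G=SL_d(R)$. Let $\rho(g)$ be the Hellinger affinity between $\mu$ and $g\mu$. If $\rho^n$ is integrable, then $\mathbf Z_n<\infty$. Now $\rho$ is a mixture of spherical functions, and for $d\ge3$ even the most slowly decaying of these has an integrable $(2d-1)$st power. The slowest ones come from the Cauchy family with unknown location and scatter, viewed on projective space. Yet that family needs only $d+1$ observations, so integrability of $\rho^n$ cannot be the whole story. Our main step is to show, for $d\ge6$, that the slow functions can enter the mixture only if an observation actually determines a point of projective space.

The affinity criterion and its basis, the Hopf decomposition, are recalled in Section 2. Section 3 shows that property (T) decides whether a simple Lie group admits a bound, and obtains the bound $2d-1$ for $d\ge3$. Section 4 contains the main result, the bound $d+1$ for ergodic models with $d\ge6$. The examples in Section 5 show that both bounds are attained. The best ergodic bound for $d=3,4,5$ is not determined.

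Minimal training samples in invariant models are studied by Berger, Pericchi and Varshavsky (1998). In ergodic theory, recurrence of Cartesian powers goes back to Kakutani and Parry (1963), whose examples show that for the group of integers it can persist to any prescribed power. The positive results of Section 3 rest on the uniform decay estimates of Cowling (1979) and Oh (2002). The negative one is a translation of a theorem of Arano, Isono and Marrakchi (2021).

The closest precedent for Section 4 is the theorem of Nevo and Zimmer (2002), which produces flag-manifold factors for actions having a stationary measure. Our actions need have none, and the method is different. It combines the notion of rank of a representation (Howe; Scaramuzzi (1990) for general linear groups) with the $L^2$ bilinear argument of Fourier restriction theory (see Tao, Vargas and Vega (1998)). We know of no earlier statement of either sharp bound, or of the factor theorem behind the second.

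1.1 *Definitions and conventions.* (a) Sets differing by a null set are identified. A set invariant in this sense may be taken strictly invariant (Zimmer (1984), Appendix B). The model is *ergodic* if every invariant set has $\mu$-measure 0 or 1.

(b) Passing to a measure equivalent to $\mu$ multiplies $\mathbf Z_n$ by a finite positive factor. When $G$ is a simple Lie group with maximal compact subgroup $K$, we may thus average over $K$ and take $\mu$ to be $K$-invariant. For $SL_d(R)$, $K=SO(d)$.

(c) $r(g,x)$ is a positive, jointly measurable version of $d(g\mu)/d\mu$. For each $g,g_1$, $r(gg_1,x)=r(g,x)r(g_1,g^{-1}x)$ a.e. The formula $\pi(g)f(x)=r(g,x)^{1/2}f(g^{-1}x)$ defines a continuous unitary representation on $L^2(\mu)$, and $\rho(g)=\langle\pi(g)1,1\rangle$.

(d) The *invariant part* $I$ is the largest set on which $\mu$ is equivalent to an invariant probability, or is empty if there is no such set. It exists by exhaustion.

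(e) We say $k$ observations *suffice* if, for every $F\ll\mu$, a.s. $\mathbf Z_n<\infty$ for all $n\ge k$. Only finiteness is at issue; $\mathbf Z_n>0$ is automatic when $p>0$.

(f) $\Pi$ is the space of lines in $R^d$, with the uniform distribution. A prime denotes transpose and $\check g=(g')^{-1}$. A *direction* on an invariant set $A$ is a measurable $T:A\to\Pi$ such that either $T(gx)=gT(x)$ a.e. for every $g$, or $T(gx)=\check gT(x)$ a.e. for every $g$.

(g) $C$ is a finite constant that may change from line to line.

**2. Preliminaries.** The material of this section is essentially known; see Avraham-Re'em and Peterzil (2024) for the Hopf decomposition, and Vaes and Wahl (2018) for the use of affinities. We include the short proofs.

Let $G$ act on a probability space $(\Omega,m)$ as it does on $(\mathcal X,\mu)$, and define $r$ accordingly. For integrable $h\ge0$ put $Zh(\omega)=\int r(g,\omega)h(g^{-1}\omega)\,dg$. Taking $\Omega=\mathcal X^n$ and $h=\prod p(x_i\mid e)$ gives (1.1). For measurable $f\ge0$,

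$$\int f\,Zh\,dm=\iint f(g\omega)h(\omega)\,dg\,dm. \tag{2.1}$$

In particular the measure $Zh\,dm$ is invariant.

DEFINITION 2.1. $\Omega$ is *dissipative* if there is a measurable $\phi$, positive a.e., with $\int\phi(g\omega)\,dg<\infty$ a.e.

LEMMA 2.2. (a) *If $\Omega$ is dissipative, $Zh<\infty$ a.e. for every integrable $h\ge 0$.*

(b) *If $\iint r^{1/2}\,dm\,dg<\infty$, then $\Omega$ is dissipative.*

(c) *Let $T$ map $\Omega$ measurably to a dissipative $(\Omega_1,m_1)$, with $Tm\ll m_1$ and $T(g\omega)=gT(\omega)$ a.e. for each $g$. Then $\Omega$ is dissipative.*

(d) *If $m$ is equivalent to an invariant probability and $h>0$, then $Zh=\infty$ a.e.*

PROOF. (a) The function $\Phi(\omega)=\int\phi(g\omega)\,dg$ is invariant, and is a.e. positive and finite. With $f=\phi/\Phi$, (2.1) gives $\int fZh\,dm=\int h\,dm<\infty$.

(b) $W(\omega)=\int r(g,\omega)^{1/2}dg$ is a.e. positive and finite. The cocycle identity gives $W(\omega)=r(g,\omega)^{1/2}W(g^{-1}\omega)$ for a.e. $(g,\omega)$. So $\phi=1/W$ satisfies $\int\phi(g^{-1}\omega)\,dg=1$ a.e., and $G$ is unimodular.

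(c) Use $\phi\circ T$ and Fubini's theorem.

(d) We may take $m$ invariant. Then $Zh$ is invariant, and so is the indicator $f$ of $(Zh\le c)$. The left side of (2.1) is at most $c$, while the right side is $P(G)\int fh\,dm$. Hence $f=0$ a.e. $\square$

COROLLARY 2.3. *If $A$ is invariant and $A^k$ is dissipative, then a.s. $\mathbf Z_n<\infty$ whenever at least $k$ of $\mathbf X_1,\dots,\mathbf X_n$ lie in $A$. In particular, $k$ observations suffice if $\rho^k$ is integrable. If $p>0$, then a.s. $\mathbf Z_n=\infty$ whenever $\mathbf X_1,\dots,\mathbf X_n$ all lie in $I$.*

PROOF. Apply (c) and (a) to $A^k\times\mathcal X^{n-k}$ and its permutations, (b) to $\mathcal X^k$, and (d) to $I^n$. $\square$

REMARK. Since $h$ is arbitrary in Lemma 2.2(a), all the upper bounds below remain valid when $p(\cdot\mid e)$ is itself unknown and is given a proper prior, independent of $g$.

**3. Bounds depending only on the group.** Let $G$ be a connected noncompact simple Lie group with finite center. The function $\rho$ is positive definite and bi-invariant under $K$. By the Bochner–Godement theorem (Wolf (2007), Chapter 9),

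$$\rho=\int\varphi\,d\tau(\varphi), \tag{3.1}$$

where $\tau$ is a probability on the positive definite spherical functions.

We shall also use the following fact (Bekka, de la Harpe and Valette (2008), Appendix C). If $\rho_1$ and $\rho-\rho_1$ are positive definite, then $\rho_1(g)=\langle\pi(g)\xi,\xi\rangle$ for some $\xi\in L^2(\mu)$, and $\rho_1$ determines the cyclic representation generated by $\xi$.

An atom of $\tau$ at $\varphi\equiv1$ would thus produce an invariant vector $\xi\neq0$, and with it a finite invariant measure $|\xi|^2d\mu$. So $\tau$ has no such atom if the model has no invariant part.

THEOREM 3.1. *Let $G$ be as above.*

(a) *If $G$ has property (T), there is a $k$, depending only on $G$, such that $k$ observations suffice in every model with no invariant part.*

(b) *If $G$ lacks property (T), there is an ergodic model with no invariant part in which a.s. $\mathbf Z_n=\infty$ for all $n$.*

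PROOF. (a) By Cowling (1979) and Cowling, Haagerup and Howe (1988), there is an integer $j$ such that $|\varphi|\le\varphi_0^{1/j}$ for all nonconstant positive definite spherical $\varphi$. Here $\varphi_0$ is Harish-Chandra's function, which is in $L^{2+\varepsilon}(G)$ for all $\varepsilon>0$. By (3.1), $\rho^{2j+1}$ is integrable.

(b) Theorem E of Arano, Isono and Marrakchi (2021) provides an affine isometric action of $G$ on a Hilbert space whose Gaussian actions, indexed by $t>0$, are all ergodic and of type III$_1$. In particular, none has a nonzero absolutely continuous $\sigma$-finite invariant measure. Their cocycles are

$$r_t(g,\cdot)=\exp\{t\mathbf W(b_g)-t^2|b_g|^2/2\},$$

where $\mathbf W$ is the isonormal process and $b_g$ is the image of the origin under $g$. By the invariance noted after (2.1), $\int r_t(g,\cdot)\,dg=\infty$ a.s. for each $t$. Take the action with $t=1$ and $p(\cdot\mid e)\equiv1$. Under $F=\mu$, $\mathbf Z_n$ has the distribution of $\int r_{\sqrt n}(g,\cdot)\,dg$. $\square$

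Part (b) applies to $SL_2(R)$. From here on $G=SL_d(R)$, $d\geq3$, except where the contrary is stated.

THEOREM 3.2. *In every model with no invariant part, $2d-1$ observations suffice. There is such a model in which $F(\mathbf S=2d-1)>0$.*

The proof needs an estimate for spherical functions. We give it in a form that also serves Section 4. Write $\delta_k=((k-1)/2,(k-3)/2,\dots,-(k-1)/2)\in R^k$ and $\delta=\delta_d$. Every $g$ lies in some $Ke^HK$, where $H$ is diagonal with $H_1\ge\dots\ge H_d$ and $\sum H_i=0$. In these coordinates Haar measure has density at most $Ce^{2\delta\cdot H}$.

The spherical functions $\varphi_\nu$ are indexed by complex $d$-vectors $\nu$ with sum zero, taken up to order, and $\varphi_\delta\equiv1$. Let $\nu^+$ be the decreasing rearrangement of $\operatorname{Re}\nu$. Harish-Chandra's estimate (Gangolli and Varadarajan (1988), Section 4.6) is

$$|\varphi_\nu(e^H)|\le C(1+|H|)^C\exp\{-(\delta-\nu^+)\cdot H\}, \tag{3.2}$$

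with $C$ depending only on $d$.

The spherical case of Vogan's (1986) classification says that if $\varphi_\nu$ is positive definite, then $\nu$ is a concatenation of *strings* $\delta_k+it$ and *pairs* $(\delta_k+s+it,\ \delta_k-s+it)$. Here $t$ is real and $0<s<\frac12$, and $k,s,t$ may vary from block to block. The $\nu$ that contain a string of length $d-1$ give precisely the functions

$$\psi_t(g)=\int_{|v|=1}|g^{-1}v|^{-d/2-it}\,dv,\qquad t\in R, \tag{3.3}$$

where $dv$ is the uniform distribution.

For $1\le j<d$ put $j^*=\min(j,d-j)$ and $c_j=j(d-j)-2(\nu_1^++\dots+\nu_j^+)$. Summation by parts gives

$$(\delta-\nu^+)\cdot H=\tfrac12\sum_j c_j(H_j-H_{j+1}),\qquad \delta\cdot H=\tfrac12\sum_j j(d-j)(H_j-H_{j+1}). \tag{3.4}$$

LEMMA 3.3. *Let $\varphi_\nu$ be positive definite and nonconstant. Then* (a) $c_j\ge j^*\ge j(d-j)/(d-1)$. (b) *If $d\ge5$ and $\varphi_\nu$ is none of the $\psi_t$, then $c_j\ge2j(d-j)/(d-1)$.*

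PROOF. $c_j$ is a symmetric concave function of $\operatorname{Re}\nu$. The real part of a pair is a convex combination of its values at $s=\pm\frac12$, both of which are rearrangements of $(\delta_{k+1},\delta_{k-1})$. So we may replace each pair by these two strings without increasing $c_j$.

Since $k+1\le\lfloor d/2\rfloor+1$, all strings now have length at most $d-1$, and in case (b) at most $d-2$. Divide them into two groups of total lengths $a\le b$, with $a\ge1$, and with $a\ge2$ in case (b).

Suppose that the $j$ largest entries include $j_i$ from the $i$th string, which has length $k_i$, and that $u$ come from the first group and $v$ from the second. Twice their sum is at most $\sum j_i(k_i-j_i)\le u(a-u)+v(b-v)$. Hence

$$c_j\ge u(b-v)+v(a-u).$$

If $u\in\{0,a\}$ or $v\in\{0,b\}$, the right side is at least $aj^*$. Otherwise all four factors are positive integers, and $xy\ge x+y-1$ shows that it is at least $d-2$. Thus $c_j\ge\min(aj^*,d-2)$. Finally, $d-2\ge\lfloor d/2\rfloor$ for $d\ge3$, and $d-2\ge2\lfloor d^2/4\rfloor/(d-1)$ for $d\ge5$. $\square$

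PROOF OF THEOREM 3.2. Since $\sum_j j^*(H_j-H_{j+1})=\sum_{i\le d/2}(H_i-H_{d+1-i})$, we obtain from (3.1), (3.2), (3.4) and Lemma 3.3(a) that

$$\rho(e^H)\le C(1+|H|)^C\exp\Big\{-\tfrac12\sum_{i\le d/2}(H_i-H_{d+1-i})\Big\}\le C(1+|H|)^Ce^{-\delta\cdot H/(d-1)}. \tag{3.5}$$

(This is a form of Oh's (2002) bound.) So $\rho^n$ is integrable when $n>2(d-1)$, and Corollary 2.3 applies. The second assertion is Example II of Section 5. $\square$

For these groups, the exponential rate in Berk's theorem can now be identified, with no assumption on $I$.

COROLLARY 3.4. *Let $G$ and $k$ be as in Theorem 3.1(a), or let $G=SL_d(R)$, $d\geq 3$, and $k=2d-1$. Suppose $p>0$ and let $q=F(I)$. For $n\ge k$,*

$$q^n\le F(\mathbf S>n)\le F(\sigma\ge n)\le\sum_{j<k}\binom nj(1-q)^jq^{n-j}.$$

*So $P$ becomes proper if and only if $q<1$, and $F(\mathbf S>n)^{1/n}\to q$.*

PROOF. The preceding proofs, applied to $\mathcal X-I$, show that $(\mathcal X-I)^k$ is dissipative. Use Corollary 2.3. $\square$

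**4. Ergodic models.** The model that attains $2d-1$ mixes two kinds of observation. When such mixing is ruled out, the bound is nearly halved.

THEOREM 4.1. *Let $G=SL_d(R)$, $d\ge6$, and suppose the model has no invariant part.*

(a) *If no invariant set of positive measure carries a direction, $d$ observations suffice.*

(b) *If the model is ergodic, $d+1$ observations suffice.*

REMARK. Part (b) is sharp, and part (a) is false for $d=4$. See Examples I and III.

Two lemmas are needed, both under the hypotheses of the theorem. Write a vector in $R^d$ as $(a,b)$, with $a\in R^3$ and $b\in R^{d-3}$. Identify the $3\times(d-3)$ matrices with $R^D$, $D=3(d-3)$. For such a matrix $M$, let $n_M(a,b)=(a+Mb,b)$. The $n_M$ form an abelian subgroup of $G$, so there is a projection-valued measure $\Lambda$ on $R^D$ with

$$\pi(n_M)=\int e^{-i\langle\eta,M\rangle}\,d\Lambda(\eta).$$

LEMMA 4.2. *Let $\Gamma_1,\Gamma_2$ be compact sets of matrices of rank one, such that $\eta_1+\eta_2$ has rank two for all $\eta_1\in\Gamma_1$, $\eta_2\in\Gamma_2$. If $f_j=\Lambda(\Gamma_j)f_j$ for $j=1,2$, then $f_1f_2=0$ a.e.*

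PROOF. We compare two estimates along the orbits of the $n_M$, on the ball $|M|\le R$ with $R\ge1$. The first limits how far the product can concentrate. The second shows that most of $\mathcal X$ occupies a very small fraction of the ball.

*Step 1.* Choose a Schwartz function $w$ on $R^D$ with $|w|\ge1$ on the unit ball and with Fourier transform supported in the unit ball. Put

$$u_j(M,x)=w(M/R)\,r(n_M,x)^{1/2}f_j(n_M^{-1}x).$$

Let $\|u_j\|_x$ be the $L^2$ norm in $M$, so that

$$\int\|u_j\|_x^2\,d\mu=CR^D\|f_j\|^2. \tag{4.1}$$

Let $\Gamma_j^R$ be the closed $1/R$-neighborhood of $\Gamma_j$. By the spectral theorem, $\int e^{i\langle\eta,M\rangle}w(M/R)\pi(n_M)f_j\,dM=0$ for $\eta\notin\Gamma_j^R$. By Fubini's theorem, for a.e. $x$ the Fourier transform of $u_j(\cdot,x)$ vanishes a.e. off $\Gamma_j^R$. Plancherel's theorem and the Schwarz inequality, applied to the convolution of the two transforms, give

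$$\|u_1u_2\|_x^2\le C\,\|u_1\|_x^2\|u_2\|_x^2\,\sup_\eta\operatorname{vol}\big(\Gamma_1^R\cap(\eta-\Gamma_2^R)\big).$$

To bound the volume, consider the pairs of rank one matrices whose sum has rank two. They form a manifold of dimension $2d-2$, on which $GL_3\times GL_{d-3}$ acts transitively. Addition maps it equivariantly onto the matrices of rank two, a manifold of dimension $2d-4$. So addition has constant rank, and in suitable local coordinates it is $(y,z)\mapsto(y,0)$ with $z\in R^2$.

Finitely many such charts, which may be taken bi-Lipschitz, cover $\Gamma_1\times\Gamma_2$. Hence the pairs in $\Gamma_1\times\Gamma_2$ with $|\eta_1+\eta_2-\eta|\le2/R$ can be covered by $CR^2$ balls of radius $C/R$, uniformly in $\eta$. Each point of $\Gamma_1^R\cap(\eta-\Gamma_2^R)$ is within $1/R$ of the first member of such a pair. The volume is therefore at most $CR^{2-D}$, and

$$\|u_1u_2\|_x\le CR^{1-D/2}\|u_1\|_x\|u_2\|_x\quad\text{a.e.} \tag{4.2}$$

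*Step 2.* Since $d-3\ge3$, $M$ has three singular values $s_1\geq s_2\geq s_3$. The matrix $n_M$ is orthogonally equivalent to the direct sum of an identity and three blocks $\left(\begin{smallmatrix}1&s_i\\0&1\end{smallmatrix}\right)$. Its singular values are thus $e^{\pm H_i}$, $i=1,2,3$, together with ones, where $e^{H_i}\ge\max(1,s_i)$. The first inequality in (3.5) yields

$$\rho(n_M)\le Ce^{-5(H_1+H_2+H_3)/6}\le C(\det MM')^{-5/12}.$$

The last function is homogeneous of degree $-5/2$. It is locally integrable, because $\det MM'$ is at least the square of a $3\times3$ minor, and $|\det|^{-\beta}$ is locally integrable on square matrices for $\beta<1$. Consequently

$$V_R(x)=R^{-D}\int_{|M|\le2R}r(n_M,x)^{1/2}\,dM$$

satisfies $\int V_R\,d\mu\le CR^{-5/2}$. Let $B_R=(V_R\le R^{-9/4})$. Then $\mu B_R\to1$ as $R\to\infty$.

We claim that for a.e. $x$,

$$\operatorname{vol}\{M:|M|\le R,\ n_M^{-1}x\in B_R\}\le R^{D-9/4}. \tag{4.3}$$

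Write $s(M)=r(n_M,x)^{1/2}$ and $\bar s=\int_{|M|\le R}s(M)\,dM$; a.e., $0<\bar s<\infty$. By the cocycle identity, for a.e. $x$ and a.e. $|M|\le R$,

$$s(M)V_R(n_M^{-1}x)=R^{-D}\int_{|M_1|\le2R}s(M+M_1)\,dM_1\ge R^{-D}\bar s.$$

So $s(M)\ge R^{9/4-D}\bar s$ a.e. on the set in (4.3). Markov's inequality proves the claim.

*Step 3.* For each $|M|\le R$, a change of variables gives

$$\int_{B_R}|f_1f_2|\,d\mu\le\int 1_{B_R}(n_M^{-1}x)\,|u_1u_2|(M,x)\,d\mu(x).$$

Average over $|M|\le R$, apply the Schwarz inequality in $M$, and use (4.3), (4.2) and (4.1) in turn:

$$\int_{B_R}|f_1f_2|\,d\mu\le CR^{-D}\,R^{(D-9/4)/2}\,R^{1-D/2}\,R^D\|f_1\|\|f_2\|=CR^{-1/8}\|f_1\|\|f_2\|.$$

Let $R\to\infty$. Since $\mu B_R\to1$, $f_1f_2=0$ a.e. $\square$

For a Borel set $J$ of lines in $R^{d-3}$, let $\tilde J\subset\Pi$ consist of the lines through those $(a,b)$ for which $b$ spans a member of $J$. For a Borel set $Q$ of lines in $R^3$, define $\tilde Q$ in the same way, using $a$.

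LEMMA 4.3. *Suppose $\tau$ gives positive mass to $\{\psi_t:t\in R\}$. Then $L^2(\mu)$ has a closed invariant subspace $\mathcal H\ne0$, on which there act two projection-valued measures $E$ and $E^*$ over $\Pi$, vanishing on null sets, with the following properties.*

(i) $\pi(g)E(U)\pi(g)^{-1}=E(gU)$ *and* $\pi(g)E^*(U)\pi(g)^{-1}=E^*(\check gU)$.

(ii) *On $\mathcal H$, $\Lambda$ is carried by the matrices of rank one, and*

$$\Lambda(\text{row space}\in J)=E(\tilde J),\qquad\Lambda(\text{column space}\in Q)=E^*(\tilde Q).$$

PROOF. Let $\rho_1=\int\psi_t\,d\tau_1(t)$ be the corresponding part of (3.1). Choose $\xi$ with $\rho_1(g)=\langle\pi(g)\xi,\xi\rangle$, and let $\mathcal H$ be the closed span of $\pi(G)\xi$.

Let $\mathcal L$ be the Hilbert space of functions $f(t,v)$ on $R\times(R^d-\{0\})$ such that $f(t,cv)=|c|^{-d/2-it}f(t,v)$ for real $c\neq0$, with

$$\|f\|^2=\int\!\!\int_{|v|=1}|f|^2\,dv\,d\tau_1.$$

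$G$ acts unitarily on $\mathcal L$ by $f(t,v)\mapsto f(t,g^{-1}v)$. By (3.3), the vector $|v|^{-d/2-it}$ has coefficient $\rho_1$. We may therefore identify $\mathcal H$ with an invariant subspace of $\mathcal L$. Let $E(U)$ be multiplication by the indicator that $v$ spans a member of $U$. The first half of (i) holds on $\mathcal L$.

Since $|f|^2$ is homogeneous of degree $-d$, the norm can equally be computed, up to a constant, on the cylinder $|b|=1$. There $n_M$ acts by $f(a,b)\mapsto f(a-Mb,b)$. After a Fourier transform in $a$, with dual variable $\alpha$, this is multiplication by $\exp\{-i\langle\alpha b',M\rangle\}$. So $\Lambda$ is carried by the matrices $\alpha b'$ of rank one, and $\Lambda(\text{row space}\in J)=E(\tilde J)$.

We must check that $E$ preserves $\mathcal H$. The $U$ for which $E(U)$ commutes with the projection on $\mathcal H$ form a $G$-invariant $\sigma$-field. It contains the null sets and, by what was just shown, every $\tilde J$. It therefore contains the sets $(v_{d-1}/v_d\le c)$, hence the sets $(v_i/v_d\le c)$ for all $i<d$, and hence all Borel sets.

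Since $g'\in KgK$, we have $\rho_1(\check g)=\rho_1(g^{-1})=\int\psi_{-t}(g)\,d\tau_1(t)$. So the construction applies also to the representation $g\mapsto\pi(\check g)$ on $\mathcal H$. It gives a second realization of $\mathcal H$, in which $\pi(g)$ acts by $f(t,v)\mapsto f(t,g'v)$. Let $E^*$ be multiplication by indicators in this realization.

Now $n_M$ acts by $f(a,b)\mapsto f(a,b+M'a)$. Restrict to $|a|=1$ and take the Fourier transform in $b$, with dual variable $\beta$. The frequency is $-a\beta'$, whose column space is spanned by $a$. The remaining assertions follow as before. $\square$

PROOF OF THEOREM 4.1. If $\tau$ gives no mass to the $\psi_t$, Lemma 3.3(b) shows that

$$\rho(e^H)\le C(1+|H|)^Ce^{-2\delta\cdot H/(d-1)}.$$

Then $\rho^d$ is integrable and $d$ observations suffice. So suppose the contrary, and take $\mathcal H,E,E^*$ from Lemma 4.3. We construct a direction on an invariant set of positive measure, which will prove (a).

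The *support* of a subspace of $L^2(\mu)$ is the smallest set off which all its members vanish a.e. Let $Y(U)$ and $Y^*(U)$ be the supports of $E(U)\mathcal H$ and $E^*(U)\mathcal H$. Both maps preserve countable unions and send null sets to null sets. By Lemma 4.3(i),

$$Y(gU)=gY(U),\qquad Y^*(\check gU)=gY^*(U).$$

The set $\mathcal X_1=Y(\Pi)=Y^*(\Pi)$ is invariant and has positive measure. We claim that

$$Y(U_1)\cap Y(U_2)\cap Y^*(U_3)\cap Y^*(U_4)\ \text{ is null whenever }\ U_1\cap U_2=U_3\cap U_4=\emptyset. \tag{4.4}$$

First let $J_1,J_2$ be complementary sets of lines in $R^{d-3}$, and $Q_1,Q_2$ complementary sets of lines in $R^3$. Let $Y_{ij}$ be the support of

$$\Lambda(\text{column space}\in Q_i,\ \text{row space}\in J_j)\,\mathcal H.$$

Two matrices of rank one with different row spaces and different column spaces have a sum of rank two. By Lemma 4.2 and the inner regularity of $\Lambda$, $Y_{11}\cap Y_{22}$ and $Y_{12}\cap Y_{21}$ are null. By Lemma 4.3(ii), $Y(\tilde J_j)=Y_{1j}\cup Y_{2j}$ and $Y^*(\tilde Q_i)=Y_{i1}\cup Y_{i2}$. A set of cells of a $2\times2$ table that meets both rows and both columns contains a diagonal. This proves (4.4) for $\tilde J_1,\tilde J_2,\tilde Q_1,\tilde Q_2$.

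Next take lines $v_1\ne v_2$ and $v_3\ne v_4$. For almost every $k\in K$, the $b$-parts of $kv_1,kv_2$ are linearly independent, and so are the $a$-parts of $kv_3,kv_4$. Since $\check k=k$, the case just treated shows that $(v_1,\dots,v_4)$ has a product neighborhood for which the intersection in (4.4) is null.

If the $U_i$ are compact, partition each into finitely many Borel pieces, so small that every product of pieces lies in one of these neighborhoods. Then (4.4) follows by distributing the intersection over the pieces. A general $U_i$ is, up to a null set, a countable union of compact sets. This proves the claim.

Let $A$ be the essential union of the sets $Y(U)\cap Y(\Pi-U)$ over all Borel $U$, and define $A^*$ likewise from $Y^*$. Both are invariant. An essential union is attained by a countable subfamily, so $A\cap A^*$ is null by (4.4). Hence at least one of $\mathcal X_1-A$ and $\mathcal X_1-A^*$ has positive measure.

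Suppose it is the first. The map $U\mapsto Y(U)-A$ preserves countable unions and complements relative to $\mathcal X_1-A$. By Sikorski's theorem (Kechris (1995), Theorem 15.9), it has the form $U\mapsto T^{-1}U$ for an a.e. unique measurable $T:\mathcal X_1-A\to\Pi$. For each $g$, the map $x\mapsto g^{-1}T(gx)$ has the same property, so $T(gx)=gT(x)$ a.e. In the other case we obtain $T(gx)=\check gT(x)$ a.e. This proves (a).

For (b), we may now assume that a direction $T$ exists. By ergodicity it is defined on all of $\mathcal X$. The measure $T\mu$ is $K$-invariant, hence uniform. By Lemma 2.2(c) and Corollary 2.3, it remains to show that $\Pi^{d+1}$ is dissipative. The two kinds of direction need not be distinguished, since $g\mapsto\check g$ preserves Haar measure.

Almost every $\omega\in\Pi^{d+1}$ is in general position. There is then a matrix $B(\omega)$ with $|\det B|=1$, unique up to sign, that carries the coordinate axes and the line through $(1,\dots,1)$ to $\omega$. We have $B(g\omega)=\pm gB(\omega)$. The Haar measure of $\{\|g\|\le R\}$ grows polynomially in $R$, so $\phi=\exp\{-\operatorname{tr}B'B\}$ satisfies Definition 2.1. $\square$

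**5. Examples.** In each of the three models below, $\mu$ is the natural uniform distribution, $F=\mu$ and $p(x\mid g)=r(g,x)$. The likelihood $L(g)$ is positive and continuous. None of the models has an invariant part, since on each orbit the only $K$-invariant probability is the uniform one, and it is not $G$-invariant.

Suppose some $u\in G$ fixes every observation and has an eigenvalue of modulus other than 1. Then $\mathbf Z_n=\infty$. Indeed, $L(ug)=\kappa L(g)$ for a constant $\kappa$, and on inverting $u$ if necessary we may take $\kappa\ge1$. A compact neighborhood of $e$ has infinitely many disjoint translates by positive powers of $u$, and each contributes at least as much to (1.1) as the neighborhood itself.

I. *The Cauchy family.* Let $\mathcal X=\Pi$, so that $p(v\mid g)=|g^{-1}v|^{-d}$ for unit vectors $v$. In the coordinates $v\propto(y,1)$ this is the $(d-1)$-variate Cauchy family with unknown location and scatter. For $d=2$ it is the location/scale family discussed by Berk (1970). The model is ergodic.

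Any $n\le d$ observations are a.s. among the eigenvectors of a $u$ with eigenvalues $2,\frac12,1,\dots,1$. Since $\Pi^{d+1}$ is dissipative, $\mathbf S=d+1$ a.s. By Theorem 4.1, when $d\ge6$ no ergodic model without invariant part does worse, and any that does as badly has a direction.

II. *Points and hyperplanes.* Let $\mathcal X$ consist of two copies of $\Pi$, each of mass $\frac12$, with $G$ acting by $g$ on the first and by $\check g$ on the second. With positive probability, the first $2d-2$ observations are $v_1,\dots,v_{d-1}$ from the first copy and $w_1,\dots,w_{d-1}$ from the second.

The $v_i$ a.s. span a hyperplane that is complementary to the line orthogonal to all the $w_j$. Let $u$ be multiplication by $2$ on the hyperplane and by $2^{1-d}$ on the line. Then $\det u=1$, $uv_i=2v_i$ and $u'w_j=2w_j$. So $u$ fixes every observation, and $\mathbf Z_n=\infty$ for all $n\le2d-2$. For $d\ge3$ it follows that $\mathbf S=2d-1$ a.s. on this event. Each kind of observation by itself would have needed only $d+1$.

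III. *Planes in four-space.* Let $d=4$ and let $\mathcal X$ be the space of two-dimensional subspaces. It is homogeneous, and the stabilizer of a plane fixes no line and no hyperplane, so there is no direction. In a suitable basis, four planes in general position are $\{(x,0)\}$, $\{(0,x)\}$, $\{(x,x)\}$ and $\{(x,Bx)\}$, with $x\in R^2$.

With positive probability $B$ has distinct real eigenvalues. It then commutes with a matrix $B_1$ having eigenvalues $2$ and $\frac12$, and $u=\operatorname{diag}(B_1,B_1)$ fixes all four planes. So $d$ observations do not suffice, and Theorem 4.1(a) needs some restriction on $d$.

We have not settled whether Theorem 4.1(b) holds for $d=3,4,5$. In those dimensions the best bound for ergodic models with no invariant part lies between $d+1$ and $2d-1$. Step 1 of Lemma 4.2 loses a factor $R^2$, and Step 2 gains more than this only when both diagonal blocks of $n_M$ have size at least three.
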